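# Polycrystalline Spherical Meshes: Near-Optimal Mean-Square Rotation Invariance for Lipschitz Local Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A spherical CNN should give the same prediction when its input is rotated. Error bounds for mesh-based models usually assume a well-resolved signal, whereas real inputs vary from one node to the next and are aliased by every ReLU.

In this work, we analyze signals of bounded energy whose frequencies reach the scale of the grid size $\rho$. We consider all Lipschitz local networks of fixed depth without down-sampling, and measure the standard deviation of the pooled output under a random rotation, in the worst case over signals and networks. We prove that this error vanishes at every depth along a sequence of quasi-uniform meshes if and only if the meshes are statistically isotropic. On the icosahedral mesh it does not vanish, even for a one-layer ReLU PDO-eS²CNN with derivatives measured in mesh units. We then construct polycrystalline meshes on which it is $O(\rho\log^{15}(1/\rho))$ at every fixed depth, whether or not the filters are equivariant. No quasi-uniform mesh achieves $o(\rho)$.

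## Introduction

Spherical images, molecular fields and sky maps are often processed by stacking small filters on a mesh. The PDO-eS²CNN of (Shen et al. 2021) builds such filters from rotated partial differential operators (PDOs) and estimates the derivatives by least squares. Its analysis gives an equivariance error of $O(\rho)+O(1/N^2)$ for one layer with $N$ orientations, provided that the input and the feature maps are fixed smooth functions.

However, a network in use has many layers, its features have passed through ReLUs, and its input has detail at the scale of the mesh. Taylor's expansion gives no small error in this regime. The loss is visible in the experiments of that paper, where the accuracy of the small model falls from 99.44% to 90.14% when the test images are randomly rotated. So we ask whether a network with bounded stencils can be insensitive to random rotations for all inputs that its mesh can represent.

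We show that it can, and that a suitable mesh is enough to guarantee it. Our contributions are as follows. They concern Lipschitz local networks of fixed depth without down-sampling, signals with $\|s\|^2+\rho^2\|\nabla s\|^2\le1$, and the root mean square error over rotations.

- We characterize the sequences of quasi-uniform meshes on which all such networks become invariant after average pooling (Theorem 1).
- We show that a one-layer ReLU PDO-eS²CNN on the icosahedral mesh keeps an error bounded away from zero under refinement (Theorem 2).
- We construct a mesh on which all such networks have error $O(\rho\log^{15}(1/\rho))$ on all such signals. The same mesh serves every depth, and it also makes locally pooled feature maps approximately equivariant (Theorem 3). The rate is optimal up to the logarithms (Theorem 4).

Thus one forward pass on this mesh approximates the average of the network over all of $SO(3)$.

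In Related Work and Prior Knowledge, we review earlier results and the tools we use. In Local Networks on Framed Meshes, we set up the problem and state the characterization. In Implementation, we build the mesh and state the error bounds. All proofs are in the Supplementary Material.

| Notation | Meaning | Notation | Meaning |
|---|---|---|---|
| $n$ | The north pole | $Z(\alpha)$ | The rotation about $n$ by $\alpha$ |
| $d$, $B(x,t)$ | Distance, closed cap | $\pi_Rs$ | The signal $s(R^{-1}\cdot)$ |
| $X$, $M$ | A mesh, its number of nodes | $p(g)$ | The pattern around a node $g$ |
| $D^\ell$ | Wigner matrices | $\mathcal E_L(X)$ | The invariance error at depth $L$ |

Table 1: Main notation.

## Related Work

Spectral spherical CNNs (Cohen et al. 2018; Esteves et al. 2018) have equivariant linear layers on band-limited inputs. Their pointwise nonlinearities cause errors, which (Cobb et al. 2021) measure and reduce by oversampling. Among local methods, (Cohen et al. 2019) use the symmetries of the icosahedron, and (Jiang et al. 2019) use PDO filters that are not equivariant. (Defferrard et al. 2020) prove asymptotic equivariance of a graph Laplacian on a fixed signal, with a kernel that covers more and more nodes. (Williamson, Jeffrey, and Whiteway 2026) obtain exactly equivariant local convolutions under band-limit conditions, and note that nonlinearities violate those conditions. By contrast, we bound the error of a whole nonlinear network with no oversampling.

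The idea that irregular sampling restores symmetry is old. It underlies random lattice field theory (Christ, Friedberg, and Lee 1982), stochastic sampling (Cook 1986) and the isotropy of pinwheel tilings (Radin and Sadun 1996). The variance of a randomly rotated quadrature rule, which is our problem at depth zero, is studied by (Pilleboue et al. 2015). (Lubotzky, Phillips, and Sarnak 1986) give optimal finite sets of rotations for averaging a single function. In a deep network, however, every node evaluates a different function, because its neighborhood has a different shape. Controlling these shapes uniformly over signals is our main task.

We borrow three techniques. The first is that convolution mixes on groups with large irreducible representations (Gowers 2008). The second is matrix concentration in each representation, as in the proof by (Landau and Russell 2004) of the Alon–Roichman theorem. The third is chaining (Dudley 1967).

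## Prior Knowledge

### Frames

We view $g\in SO(3)$ as a frame based at $gn\in\mathcal S^2$. For $z\in\mathbb R^2$, let $\tau(z)$ be the rotation by the angle $|z|$ that moves $n$ along the great circle with direction $(z,0)$. Any $h$ with $hn\ne-n$ has a unique form
$$h=\tau(\rho z)Z(\alpha),\qquad |\rho z|<\pi,\quad \alpha\in\mathbb R/2\pi\mathbb Z .$$
We write $[h]=(z,\alpha)$. The distance between two nodes of a mesh will always mean the distance between their base points.

### Harmonic Analysis on $SO(3)$

The invariant measures on $\mathcal S^2$ and $SO(3)$ have mass one, and $\|\cdot\|$ is the $L^2$ norm. By the Peter–Weyl theorem, $L^2(SO(3))=\bigoplus_{\ell\ge0}V_\ell$, where $V_0$ consists of the constants. The right translation $G\mapsto G(\cdot\,g)$ acts on $V_\ell$ as a direct sum of copies of $D^\ell(g)$.

For a finite measure $\mu$, put
$$A_\mu G(R)=\int G(Rg)\,d\mu(g),\qquad \hat\mu(\ell)=\int D^\ell\,d\mu .$$
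The norm of $A_\mu$ on $V_\ell$ is $\|\hat\mu(\ell)\|_{\rm op}$. If $\mu$ has a density $u$, Plancherel's identity gives
$$\|\hat\mu(\ell)\|_{\rm op}\le\|u\|/\sqrt{2\ell+1}.\tag{1}$$
Also, the component of $G$ in $\bigoplus_{\ell>\ell_0}V_\ell$ has norm at most $\|\nabla G\|/\ell_0$, for the standard bi-invariant metric.

### Matrix Concentration

Let $H$ be a bounded Hermitian matrix that depends measurably on independent variables $\gamma=(\gamma_i)$. Let $H^{(i)}$ be obtained by resampling $\gamma_i$, and let $V=\frac12\sum_i\mathbb E[(H-H^{(i)})^2\mid\gamma]$. Theorem 4.2 of (Paulin, Mackey, and Tropp 2016) gives, for every integer $b\ge1$,
$$\mathbb E\operatorname{tr}(H-\mathbb EH)^{2b}\le(4b)^b\,\mathbb E\operatorname{tr}V^b.\tag{2}$$

## Local Networks on Framed Meshes

### Meshes and Patterns

Fix constants $c_0>0$, $r\ge1$ and $k$. A *mesh of size $\rho$* is a finite set $X\subset SO(3)$ of nodes with neighbor maps $a_1,\dots,a_k:X\to X$, such that:

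1. Distinct nodes are at least $c_0\rho$ apart, and every point of $\mathcal S^2$ is within $r\rho$ of a node.
2. For each $g\in X$, the coordinates $(z_i,\alpha_i)=[g^{-1}a_i(g)]$ satisfy $|z_i|\le r$ and $\sum_iz_iz_i^T\succeq c_0\,\mathrm{Id}$.

So the mesh is quasi-uniform, with $M\asymp\rho^{-2}$ nodes, and each stencil spans the tangent plane. A short stencil is padded with $g$ itself. The constants stay fixed along any sequence of meshes.

Let $\mathcal W_L$ be the set of words of length at most $L$ in $\{1,\dots,k\}$, including the empty word. For $I\in\mathcal W_L$, let $a_I$ be the corresponding composition of neighbor maps. The *pattern* of $g$ at depth $L$ is
$$p(g)=\big([g^{-1}a_I(g)]\big)_{I\in\mathcal W_L}\ \in\ \mathcal P_L:=\big(\{|z|\le Lr\}\times\mathbb R/2\pi\mathbb Z\big)^{\mathcal W_L}.$$
It describes the receptive field of $g$ in the frame $g$, and it is unchanged when the whole mesh is rotated. We give $\mathcal P_L$ the maximum metric, and always assume $Lr\rho<\pi$.

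### Local Networks

A *local network of depth $L$* is a function $\phi:\mathcal P_L\times(\mathbb R^m)^{\mathcal W_L}\to\mathbb R$, for any number $m$ of input channels, such that
$$|\phi(p,0)|\le1,\qquad|\phi(p,v)-\phi(q,v')|\le|v-v'|+(1+|v|)\,d(p,q).\tag{3}$$
On a signal $s:\mathcal S^2\to\mathbb R^m$, its features and its pooled output are
$$\phi_g[s]=\phi\big(p(g),(s(a_I(g)n))_I\big),\qquad T[s]=\frac1M\sum_{g\in X}\phi_g[s].$$

Consider any stack of $L$ linear stencil layers whose coefficients are Lipschitz functions of the coordinates $[g^{-1}a_i(g)]$. Allow biases, shortcuts and Lipschitz activations. The group law in these coordinates is Lipschitz uniformly in $\rho$. So, by induction over the layers, each output channel is a constant multiple of a local network, and the constant does not depend on $\rho$.

In particular, this covers ReLU PDO-eS²CNNs without down-sampling, for every $N$, under three conventions.

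- A derivative of order $i$ is multiplied by $\rho^i$. This keeps the filter coefficients bounded, as in an ordinary CNN.
- The chart at a node is given by the frame of that node, which need not point north.
- The least squares problems are uniformly well conditioned. Their solution weights are then Lipschitz, and we extend them to Lipschitz functions on all patterns.

### Statistical Isotropy

For smooth $s$, put $\|s\|_\rho^2=\|s\|^2+\rho^2\|\nabla s\|^2$. This norm is bounded on all unit-energy signals of bandwidth $O(1/\rho)$. With $R$ uniform in $SO(3)$, define
$$\mathcal E_L(X)=\sup_\phi\ \sup_{\|s\|_\rho\le1}\big(\operatorname{Var}_R\,T[\pi_Rs]\big)^{1/2}.$$
Both the network and the signal may be chosen after the mesh.

The average over $R$ cannot be replaced by a supremum. Indeed, let $s$ consist of bumps of height one and radius $\varepsilon\rho$ at the nodes, with $\varepsilon$ small and fixed. Then $\|s\|_\rho=O(1)$. The mean of $s$ over the nodes is one, while its mean over the sphere is below $1/2$.

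We call a sequence of meshes with $\rho\to0$ *statistically isotropic* if
$$\frac1M\sum_{g\in X}b(p(g))\,D^\ell(g)\longrightarrow0\tag{4}$$
for every $L$, every continuous $b$ on $\mathcal P_L$ and every $\ell\ge1$. In words, the frame of a random node becomes uniform in $SO(3)$ and independent of its pattern.

**Theorem 1** *A sequence of meshes with $\rho\to0$ satisfies $\mathcal E_L(X)\to0$ for every $L$ if and only if it is statistically isotropic.*

Condition (4) tests only fixed frequencies, yet it controls signals at frequency $1/\rho$. The analogue for translations is false. A square grid on a torus is perfectly homogeneous, but the grid mean of $\cos(2\pi x_1/\rho)$ changes by order one under a shift. Such aliasing is familiar in planar CNNs (Zhang 2019). On the sphere, inequality (1) removes it on average.

The next result shows that rotated filters do not compensate for the icosahedral mesh (Baumgardner and Frederickson 1985). On the level-$j$ mesh, put $\rho=2^{-j}$, and let $\hat\Delta$ be the trace of the one-ring least squares Hessian of (Shen et al. 2021).

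**Theorem 2** *Let $h(t)=\mathrm{ReLU}(t)-\mathrm{ReLU}(t-1)$. Let $\omega_P\ge0$ be any pooling weights on the level-$j$ icosahedral mesh with $\sum_P\omega_P=1$ and $\max_P\omega_P=O(\rho^2)$. Then $T_j[s]=\sum_P\omega_P\,h(\rho^2\hat\Delta s(P))$ satisfies*
$$\liminf_{j\to\infty}\ \sup_{\|s\|_\rho\le1}\operatorname{Var}_R\,T_j[\pi_Rs]>0 .$$

This network has one PDO layer with two channels. Its filter depends neither on the frames nor on $N$. So neither more orientations nor area weights remove the error.

## Implementation

### Polycrystalline Spherical Mesh

A fast rate needs two properties that compete with each other. Orientations should decorrelate over short distances, and the mesh should have few different patterns. We nest randomly oriented square lattices inside one another, so that no receptive field meets more than two of them. Adjacent lattices will differ in orientation by one binary digit of an angle.

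Fix $r\ge20$, and let $\rho=2^{-J}$ with $J$ large.

**Seeds.** At each level $j=2,\dots,J$, put $\delta_j=2^{-j}$ and draw $N_j=J^34^j$ independent uniform frames, called seeds. A seed $\gamma$ has the cap $B(\gamma n,\delta_j)$, whose boundary we call its *rim*. A configuration of seeds is *admissible* if, at each level $j$:

- the caps cover $\mathcal S^2$;
- every cap of radius $9\delta_j$ contains at most $C_1J^3$ seeds, where $C_1$ is a large absolute constant.

For an admissible configuration, let $o_j(x)$ be the first seed of level $j$ whose cap contains $x$. Let $d_j(x)$ be the distance from $x$ to the union of the rims of levels at most $j$.

**Chains of frames.** We attach to each $x$ a chain $\Gamma_1(x),\dots,\Gamma_K(x)$, where $K=J^2-1$. It consists of one block of $J+1$ frames for each level, in increasing order. We write $j(t)$ for the level of step $t$.

In the block of level 2, all frames equal $o_2(x)$. For $j\ge3$, write
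$$o_j(x)^{-1}o_{j-1}(x)=\tau(z)Z(\theta),\qquad|z|\le3\delta_j,\quad0\le\theta<2\pi,$$
and put $\theta_i=2\pi2^{-i}\lfloor2^i\theta/2\pi\rfloor$. The block of level $j$ is
$$o_j(x)Z(\theta_J),\quad o_j(x)Z(\theta_{J-1}),\quad\dots,\quad o_j(x)Z(\theta_0)=o_j(x).$$
Thus $\Gamma_t(x)$ is based within $\delta_{j(t)}$ of $x$, and
$$\Gamma_{t+1}(x)=\Gamma_t(x)Z(\beta)+O(\delta_{j(t)})\quad\text{for some }\beta\in\mathcal A:=\{0\}\cup\{\pm2\pi2^{-i}:1\le i\le J\}.\tag{5}$$

**The active frame.** Put $\eta=J\rho$. The condition $d_{j(t)}(x)>t\eta$ becomes stronger as $t$ increases. Let $t(x)$ be the last step at which it holds, or $0$ if it never holds. Where $t(x)\ge1$, define $\Gamma(x)=\Gamma_{t(x)}(x)$.

**Nodes.** The *crystal* of a frame $\gamma$ is
$$\Lambda(\gamma)=\{\gamma\,\tau(\rho u):u\in\mathbb Z^2,\ |\rho u|\le1\}.$$
Let $X^0$ consist of all $g$ such that, for some $\gamma$, we have $g\in\Lambda(\gamma)$ and $\Gamma\equiv\gamma$ on $B(gn,\rho)$. For an inadmissible configuration, put $X^0=\emptyset$. To obtain $X$ from $X^0$, repeatedly add a node, with any frame, at a point farther than $5\rho$ from all existing nodes, until no such point remains.

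**Stencils.** In either set, the neighbors of $g$ are all other nodes within $r\rho$. We sort them by distance, and then by polar angle in the frame $g$.

Lemma 2 below shows that the nodes are $\rho/2$-separated. They are $5\rho$-dense by construction, so $X$ is a mesh. If $r$ is a sufficiently large constant, the least squares problems are also uniformly well conditioned. Indeed, a quadratic with maximum modulus one on the disc of radius $r$ has gradient $O(1/r)$, so its modulus exceeds $1/2$ at some node of the stencil.

### Equivariance Error Analysis

To treat feature maps as well as pooled outputs, take a smooth window $\kappa$ on $\mathcal S^2$ with $\rho\|\nabla\kappa\|\le\|\kappa\|$. Define functions on the sphere by
$$Y[s]=\frac1M\sum_{g\in X}\phi_g[s]\,\pi_g\kappa,\qquad\bar Y[s]=\int\pi_R^{-1}Y[\pi_Rs]\,dR .$$
The map $\bar Y$ is exactly equivariant.

**Theorem 3** *Fix $r\ge20$. For every sufficiently large $J$, some outcome $X$ of the construction has the following property. For every depth $L$,*
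$$\mathcal E_L(X)\le C\rho\log^{15}(1/\rho),\tag{6}$$
*where $C$ depends only on $L$ and $r$. More generally, for every local network of depth $L$, every window $\kappa$ as above and every $s$ with $\|s\|_\rho\le1$,*
$$\Big(\int\big\|Y[\pi_Rs]-\pi_R\bar Y[s]\big\|^2dR\Big)^{1/2}\le C\|\kappa\|\,\rho\log^{15}(1/\rho).\tag{7}$$

A bump window of mean one and radius $\delta$ has $\|\kappa\|\asymp1/\delta$. So the feature maps become equivariant after pooling over a polylogarithmic number of nodes.

For classification, suppose that a Lipschitz head has a fixed positive margin on the rotation-averaged features of $s$. By (6) and Chebyshev's inequality, the fraction of rotations that give a different label is $O(M^{-1}\log^{30}M)$.

**Theorem 4** *Every mesh satisfies $\mathcal E_L(X)\ge c\rho$ for every $L$, where $c>0$ depends only on $c_0$.*

Hence the best error at any fixed depth is $M^{-1/2}$ up to logarithms.

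## Conclusions

For signals at the scale of the mesh, statistical isotropy is exactly the condition under which all fixed-depth Lipschitz local networks become rotation invariant in mean square. A ReLU PDO layer on the icosahedral mesh does not become invariant, while polycrystalline meshes attain the best possible exponent.

Our bounds are asymptotic. The constant grows with the depth, the power of the logarithm is not optimized, and we make no claim of a gain at the resolutions used today. Removing the logarithms and treating down-sampling remain open.

## Supplementary Material

Constants may depend on $L$ and on $c_0,r,k$. They never depend on $\rho$. Outside the proof of Theorem 2, the bounds are also uniform in $\phi$ and $s$.

### The Pooled Output as a Function on $SO(3)$

For $p=(z_I,\alpha_I)_I\in\mathcal P_L$, put $x_I(p)=\tau(\rho z_I)n$ and
$$G_p(R)=\phi\big(p,(s(Rx_I(p)))_I\big).$$
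Since $a_I(g)n=g\,x_I(p(g))$, we have
$$F(R):=T[s\circ R]=\frac1M\sum_{g\in X}G_{p(g)}(Rg).\tag{8}$$
Haar measure is invariant under inversion, so $\operatorname{Var}_RT[\pi_Rs]=\operatorname{Var}F$.

**Lemma 1** *If $\|s\|_\rho\le1$, then*
$$\|G_p\|\le C,\qquad\|G_p-G_q\|\le C\,d(p,q),\qquad\|\nabla G_p\|\le C/\rho.\tag{9}$$
*Moreover, $\|G_p(\cdot\,h)-G_p\|\le C\varepsilon$ for all $h$ in $U_\varepsilon=\{\tau(\rho z)Z(\alpha):|z|\le\varepsilon,\ |\alpha|\le\varepsilon\}$.*

*Proof.* For fixed $x$, the point $Rx$ is uniform on the sphere. With (3), this gives the first and third bounds. Integrating along an arc also gives
$$\|s(Rx)-s(Ry)\|_{L^2(dR)}\le d(x,y)\|\nabla s\|\le d(x,y)/\rho.$$
The other two bounds follow from $d(x_I(p),x_I(q))\le\rho\,d(p,q)$ and $d(hx_I(p),x_I(p))\le(1+Lr)\varepsilon\rho$. ∎

### Proof of Theorem 1

*Sufficiency.* Fix $0<\varepsilon<\min(1,c_0/2)$. Choose a continuous partition of unity $b_1,\dots,b_Q$ on $\mathcal P_L$, with $b_i$ supported within $\varepsilon$ of a point $p_i$. Let $\mu_i$ give mass $b_i(p(g))/M$ to each node $g$. Let $\nu_i$ be obtained by spreading that mass uniformly over $gU_\varepsilon$. The total masses of the $\mu_i$ sum to one, so Lemma 1 gives
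$$\Big\|F-\sum_iA_{\nu_i}G_{p_i}\Big\|\le C\varepsilon.$$

The sets $gU_\varepsilon$ are disjoint and have measure of order $\varepsilon^3\rho^2$. Hence $\nu_i$ has density at most $C\varepsilon^{-3}$. By (1), the norm of $A_{\nu_i}$ on $\bigoplus_{\ell>\ell_0}V_\ell$ is at most $C\varepsilon^{-3}\ell_0^{-1/2}$.

For $1\le\ell\le\ell_0$, the matrix $\hat\nu_i(\ell)$ is $\hat\mu_i(\ell)$ times a contraction, so it tends to zero by (4). The measures do not depend on $\phi$ or $s$. Therefore
$$\limsup\mathcal E_L(X)\le C\varepsilon+CQ\varepsilon^{-3}\ell_0^{-1/2}.$$
Let $\ell_0\to\infty$, and then $\varepsilon\to0$.

*Necessity.* We may assume $L\ge1$. We use a signal from which a node can read off its own frame:
$$s(x)=c\big(x,\ e^{ix_1/(r\rho)},\ e^{ix_2/(r\rho)},\ e^{ix_3/(r\rho)}\big)\in\mathbb R^3\times\mathbb C^3.$$
Here $c$ is an absolute constant such that $\|s\|_\rho\le1$. Between a node and a neighbor, each phase changes by at most one. So the samples of $s\circ R$ determine, by Lipschitz formulas independent of $\rho$, the point $x=Rgn$ and the vectors
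$$y_i=(Ra_i(g)n-Rgn)/\rho=Rg\,(z_i,0)^T+O(\rho).$$
By the spanning condition, the $3\times3$ matrix
$$\Theta=\Big[\Big(\sum_iy_iz_i^T\Big)\Big(\sum_iz_iz_i^T\Big)^{-1}\ \Big|\ x\Big]$$
equals $Rg+O(\rho)$, and is a Lipschitz function of the pattern and the samples.

Extend $\Theta$ to a bounded Lipschitz function of all $(p,v)$, and extend $D^\ell$ to a bounded Lipschitz function on $\mathbb R^{3\times3}$. Let $b$ be Lipschitz on $\mathcal P_L$. The real and imaginary parts of the entries of $b(p)D^\ell(\Theta)$ are fixed multiples of local networks. Their pooled outputs form the matrix
$$D^\ell(R)B+O(\rho),\qquad B=\frac1M\sum_gb(p(g))D^\ell(g).$$
For $\ell\ge1$, the matrix $D^\ell(R)B$ has mean zero, and the variances of its entries sum to $\|B\|_{\rm HS}^2$. So $\mathcal E_L(X)\to0$ forces $B\to0$. Lipschitz functions are dense in $C(\mathcal P_L)$, which proves (4). ∎

### Proof of Theorem 2

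*Step 1: the mesh is locally a lattice.* Let $l_j$ be the largest chord length of an edge at level $j$. Midpoints of edges have norm at least $(1-l_j^2/4)^{1/2}$, so $l_{j+1}\le l_j/\sqrt{4-l_j^2}$. Since $l_0<1.1$, the sequence decays geometrically. The same inequality then gives $l_j=O(2^{-j})$.

A new vertex has the form $(A+B)/|A+B|$ with $|A+B|\le2$. Hence the absolute determinant of the three vertices of a child triangle is at least a quarter of that of its parent. The triangles are therefore uniformly nondegenerate.

Reprojection moves a midpoint by $O(4^{-j})$. So the edge vectors, rescaled by $2^j$, change by $O(2^{-j})$ up to sign from a parent to a child. These errors are summable.

Let $x$ lie on no edge of any level, as almost every $x$ does. Any nodes $P_j\to x$ eventually lie inside each fixed triangle that contains $x$. Their rescaled neighbor offsets therefore converge to a hexagon
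$$\mathcal H_x=\{\pm e_1,\pm e_2,\pm(e_1+e_2)\}\subset T_x\mathcal S^2,$$
with $|e_1|,|e_2|\le C$ and $|e_1\times e_2|\ge c$.

A quadratic without constant term that vanishes on $\mathcal H_x$ is zero, as one sees from its odd and even parts. So the weights of $\rho^2\hat\Delta$ at $P_j$ converge to weights $c_e(x)$, which are bounded uniformly in $x$. Put
$$\sigma_x(\xi)=\sum_{e\in\mathcal H_x}c_e(x)\big(\exp(i\xi\cdot e)-1\big),\qquad\xi\in\mathbb R^3.$$
On $T_x\mathcal S^2$ this function is periodic. It equals $-|\xi|^2+O(|\xi|^3)$ there, because least squares is exact on quadratics.

*Step 2: invariance would make $|\sigma_x|$ radial.* Suppose that the supremum in the theorem tends to zero along a subsequence. On a further subsequence, the pooling measures converge weakly to a probability measure with a bounded density $\omega$.

Fix $\xi\in\mathbb R^3$ and a smooth $\chi\ge0$, and consider
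$$s_\theta(x)=\chi(x)\cos(\xi\cdot x/\rho+\theta).$$
Multiply $\chi$ by a small constant so that $\|s_\theta\|_\rho\le1$ and $\sup\chi\cdot\sup|\sigma|\le1$. For $0\le a\le1$, the mean of $h(a\cos\theta)$ over $\theta$ is $a/\pi$. So, whenever $P_j\to x$ as in Step 1, the mean over $\theta$ of the feature of $s_\theta\circ R$ at $P_j$ tends to $\chi(Rx)|\sigma_x(R^{-1}\xi)|/\pi$. The features lie in $[0,1]$. By the extended continuous mapping theorem,
$$\frac1{2\pi}\int_0^{2\pi}T_j[s_\theta\circ R]\,d\theta\ \longrightarrow\ \frac1\pi\int\chi(Rx)\,f(x,R^{-1}\xi)\,dx,\qquad f(x,\xi):=\omega(x)|\sigma_x(\xi)|.$$

By Minkowski's inequality, the variance in $R$ of the left side tends to zero. The right side is continuous in $R$, so it is constant. As $\chi$ is arbitrary, for every $R$ and $\xi$ we have $f(R^{-1}y,R^{-1}\xi)=f(y,\xi)$ for almost every $y$. Average this identity over $R$, and use continuity in $\xi$. It follows that, for almost every $y$, the function $f(y,\cdot)$ is invariant under all rotations about $y$.

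Choose such a $y$ with $\omega(y)>0$. On $T_y\mathcal S^2$, the function $|\sigma_y|$ is radial and has a nonzero period. Every vector of the same length is then a period, and these vectors generate the plane. So $|\sigma_y|$ is constant, which contradicts its expansion at zero. ∎

### Proof of Theorem 3

Fix $L$, and assume $J\ge J_0(L)$, where $J_0(L)\ge2(Lr+1)$ is sufficiently large. Put $W=(K+1)\eta=J^3\rho$.

We first record how the active frame varies. Suppose that $t(x)=t\ge1$ and $d(x,y)\le\eta$. Each $d_j$ is 1-Lipschitz, and the cap $B(x,\eta)$ meets no rim of level at most $j(t)$. Hence
$$t(y)\ge t-1,\qquad\Gamma_{t'}(y)=\Gamma_{t'}(x)\quad\text{for all }t'\le t.\tag{10}$$
Apply this at a point where $t(\cdot)$ is largest. It shows that, on any set of diameter at most $\eta$, the field $\Gamma$ takes at most two values, and that they are consecutive in one chain.

**Lemma 2** *For an admissible configuration, the nodes of $X^0$ are $\rho/2$-separated, and every $x$ with $t(x)\ge2$ is within $5\rho$ of one of them.*

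*Proof.* On the unit disc, the map $z\mapsto\tau(z)n$ multiplies distances by factors between $\sin1$ and $1$. Two nodes within $\rho$ of each other belong to the same crystal, so they are at least $\rho\sin1>\rho/2$ apart.

Let $t\ge2$ be the maximum of $t(\cdot)$ on $B(x,2\rho)$. If $t(\cdot)$ is constant on this cap, then so is $\Gamma$, by (10). Otherwise some $y$ in the cap has $t(y)=t-1$. Then $y$ lies in a cap of radius $t\eta$ centered on a rim of level at most $j(t)$, and $t(\cdot)\le t-1$ throughout that cap. It contains a cap of radius $2\rho$ that contains $y$. This smaller cap lies within $8\rho\le\eta$ of a point where $t(\cdot)=t$. By (10), we have $t(\cdot)=t-1$ on it, and $\Gamma$ is constant on it.

In both cases, $\Gamma\equiv\gamma$ on some cap $B(x',2\rho)$ with $d(x,x')\le4\rho$. Since $d(x',\gamma n)\le1/4$, the crystal $\Lambda(\gamma)$ has an element within $\rho$ of $x'$. This element belongs to $X^0$. ∎

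We will use a packing bound. A circle has length $O(a)$ inside any cap of radius $a$. So the number of nodes that lie within $W$ of a given circle and inside a given cap of radius $\delta_j+W$ is at most
$$C(\delta_j+W)W/\rho^2\le CJ^6\delta_j/\rho.\tag{11}$$

The next lemma says that the patterns are close to a family with only two continuous parameters.

**Lemma 3** *There is a deterministic set $\mathcal K\subset\mathcal P_L$ that has an $\varepsilon$-net of size at most $CJ\varepsilon^{-2}$ for every $0<\varepsilon\le1$, such that every admissible configuration satisfies*
$$\sum_{g\in X^0}d(p(g),\mathcal K)\le CJ^{10}/\rho.$$

*Proof.* Choose $\beta\in\mathcal A$ and $y\in\mathbb R^2$ with $|y|\le Lr$. Consider the tuples indexed by $\mathcal W_L$ in which each entry has one of the forms
$$(u,0)\quad\text{or}\quad(y+Z(\beta)u,\ \beta),\qquad u\in\mathbb Z^2,\ |u|\le4Lr.\tag{12}$$
Here $Z(\beta)$ acts on the plane. Let $\mathcal K$ be the set of all these tuples, over all $\beta$ and $y$, projected entrywise to $\mathcal P_L$. There are $O(J)$ choices of the discrete data, and only $y$ is continuous. This gives the bound on nets.

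Let $g\in X^0$, and call $j=j(t(gn))$ its level. We claim that
$$d(p(g),\mathcal K)\le C\delta_j.\tag{13}$$
For $j=2$ this is trivial. Otherwise put $\gamma=\Gamma(gn)$. By (10) and (5), every node within $Lr\rho$ of $g$ belongs to $\Lambda(\gamma)$ or to one other crystal $\Lambda(\gamma')$, where $\gamma'=\gamma Z(\beta)+O(\delta_j)$ and $\beta\in\mathcal A$. Both $\gamma$ and $\gamma'$ are based within $O(\delta_j)$ of $gn$.

If $g_1=\gamma\tau(\rho u_1)$ and $g_2=\gamma\tau(\rho u_2)$ are two of these nodes, then $|u_2-u_1|\le4Lr$, and smoothness of $\tau$ gives
$$g_1=\gamma+O(\delta_j),\qquad(g_2n-g_1n)/\rho=\gamma\,(u_2-u_1,0)^T+O(\delta_j).$$
The same holds for $\gamma'$. Moreover, the coordinates $(z,\alpha)=[g^{-1}g']$ of a nearby node $g'$ satisfy
$$(z,0)^T=g^{-1}(g'n-gn)/\rho+O(\rho),\qquad Z(\alpha)=g^{-1}g'+O(\rho).$$
Take $y$ to be the $z$-coordinate of one nearby node of $\Lambda(\gamma')$, if there is any. Since $\rho\le\delta_j$, every entry of $p(g)$ has the form (12) up to $O(\delta_j)$. This proves (13).

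If $g$ has level $j<J$, then step $t(gn)+1$ has level at most $j+1$, and its condition fails. So $g$ is within $W$ of a rim of level at most $j+1$. By (11), the number of such nodes is at most
$$\sum_{i\le j+1}N_i\,CJ^6\delta_i/\rho\le CJ^9/(\delta_j\rho).$$
For $j=J$, the same bound follows from separation. Multiply by (13) and sum over $j$. ∎

A seed determines a frame on its whole cap, but that frame is used only near rims. This limits its influence.

**Lemma 4** *If two admissible configurations differ in one seed of level $j$, then their sets $\{(g,p(g)):g\in X^0\}$ differ in at most $CJ^{10}\delta_j/\rho$ elements.*

*Proof.* Consider a point $x$ at which $\Gamma$ changes, or at which it is defined in only one configuration. Suppose that $x$ is farther than $K\eta$ from both the old and the new rim. Then $t(x)$ is unchanged. So $o_j(x)$ has changed, and $j(t(x))\in\{j,j+1\}$.

In particular, $x$ lies in the old or the new cap. As it is far from the rim of that cap, we have $\delta_j>K\eta$, and hence $j\le J-2$. Step $t(x)+1$ therefore exists and has level at most $j+2$. Its condition fails, so $x$ is within $K\eta$ of a rim of some level $i\le j+2$. The seed of that rim is within $\delta_i+2\delta_j\le9\delta_i$ of the old or the new seed. By admissibility, there are $O(J^4)$ such rims.

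Whether $g$ is a node, and its pattern if it is, depend only on $\Gamma$ on $B(gn,(Lr+1)\rho)\subset B(gn,\eta)$. So every changed pair is based within $W$ of one of $O(J^4)$ circles, including the old and new rims. It is also based within $\delta_j+W$ of the old or the new seed. Now apply (11). ∎

**Lemma 5** *Let $q$ be a deterministic measurable map from $\mathcal P_L$ to a set $\mathcal Q$ with $|\mathcal Q|\le\rho^{-3}$, and let $1\le\ell\le\rho^{-2}$. With probability at least $1-\rho^3$, the block row matrix*
$$S=\Big[\sum_{g\in X^0:\ q(p(g))=c}D^\ell(g)\Big]_{c\in\mathcal Q}$$
*satisfies $\|S\|_{\rm op}\le J^{13}/\rho$.*

*Proof.* Multiplying all seeds on the left by $R$ preserves their law and preserves admissibility. It maps $X^0$ to $RX^0$ and leaves the patterns unchanged, so it maps $S$ to $D^\ell(R)S$. Averaging over $R$ gives $\mathbb ES=0$.

Call a configuration *good* if, at each level $j$, every point lies in at least two caps, and every cap of radius $9\delta_j$ contains at most $C_1J^3-1$ seeds. Take a $\delta_j/2$-net of $\mathcal S^2$ with $O(4^j)$ points, and apply Chernoff's bound to the caps of radii $\delta_j/2$ and $10\delta_j$ around them. This shows that a configuration is good with probability at least $1-e^{-cJ^3}$. A good configuration stays admissible when any one seed is replaced.

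Apply (2) with $b=J$ to
$$H=\begin{pmatrix}0&S\\S^*&0\end{pmatrix},$$
whose dimension is at most $\rho^{-6}=2^{6J}$. Each pair $(g,p(g))$ contributes a matrix of norm one. On good configurations, Lemma 4 therefore gives
$$\|V\|_{\rm op}\le\sum_{j=2}^JN_j\,(CJ^{10}\delta_j/\rho)^2\le CJ^{24}\rho^{-2}.$$
On all configurations, $|X^0|\le C\rho^{-2}$ gives $\|V\|_{\rm op}\le2^{CJ}$. Hence
$$\mathbb E\|S\|_{\rm op}^{2J}\le(4J)^J\,2^{6J}\Big((CJ^{24}\rho^{-2})^J+2^{CJ^2}e^{-cJ^3}\Big)\le(CJ^{25}\rho^{-2})^J.$$
By Markov's inequality, the probability that $\|S\|_{\rm op}>J^{13}/\rho$ is at most $(C/J)^J\le\rho^3$. ∎

*Choice of the mesh.* For $0\le i\le J$, fix a $2^{-i}$-net $\mathcal K_i\subset\mathcal K$ with $|\mathcal K_i|\le CJ4^i$. For $i\ge1$ and $c\in\mathcal K_i$, let $c^-$ be a nearest point of $\mathcal K_{i-1}$. Let $q_J(p)$ be a nearest point of $\mathcal K_J$ to $p$, with ties broken in a fixed order, and put $q_{i-1}(p)=q_i(p)^-$.

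At most $J$ depths $L$ satisfy $J_0(L)\le J$. Take a union bound over these depths, over the maps $q_0,\dots,q_J$ and over $1\le\ell\le\rho^{-2}$. With probability at least $1-J(J+1)\rho-e^{-cJ^3}>0$, the configuration is good and all the bounds of Lemma 5 hold. Fix such a configuration. This choice involves neither the network nor the signal.

*The added nodes.* By Lemma 2, the nodes of $X\setminus X^0$ lie within $2\eta$ of a rim of level 2. There are $O(J^4/\rho)$ of them, and each alters $O(1)$ patterns. So we may replace the sum in (8) by the sum over $X^0$, with the patterns of $X^0$ and the same factor $1/M$. By (9), this changes $F$ by $O(J^4\rho)$ in $L^2$.

*High frequencies.* By (9), $\|\nabla F\|\le C/\rho$. So the component of $F$ with $\ell>\rho^{-2}$ has norm $O(\rho)$.

*Chaining.* Put $H_{0,c}=G_c$ for $c\in\mathcal K_0$, and $H_{i,c}=G_c-G_{c^-}$ for $i\ge1$ and $c\in\mathcal K_i$. By (9), $\|H_{i,c}\|\le C2^{-i}$. Hence
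$$\sum_{c\in\mathcal K_i}\|H_{i,c}\|^2\le CJ.\tag{14}$$
This is where we need the patterns to have only two continuous parameters. Telescoping also gives
$$\Big\|G_p-\sum_{i=0}^JH_{i,q_i(p)}\Big\|\le C\big(d(p,\mathcal K)+\rho\big).$$
By Lemma 3 and $M\asymp\rho^{-2}$, it follows that
$$\Big\|F-\frac1M\sum_{i=0}^JF_i\Big\|\le CJ^{10}\rho,\qquad F_i(R):=\sum_{g\in X^0}H_{i,q_i(p(g))}(Rg).$$

On $V_\ell$, the linear map $(H_{i,c})_c\mapsto F_i$ is a direct sum of copies of the matrix $S$ of Lemma 5, with $q=q_i$. By orthogonality and (14), the component of $F_i$ with $1\le\ell\le\rho^{-2}$ has norm at most $CJ^{13}\rho^{-1}J^{1/2}$. Summing over $i$ and adding the other errors, we obtain
$$(\operatorname{Var}F)^{1/2}\le C\big(J^4+1+J^{10}+J^{29/2}\big)\rho\le CJ^{15}\rho.$$
This is (6) for $J\ge J_0(L)$. For the finitely many smaller $J$, it follows from $\|F\|\le C$ after enlarging the constant.

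*Feature maps.* We have
$$\pi_RY[s\circ R]=\frac1M\sum_{g\in X}\widetilde G_{p(g)}(Rg),\qquad\widetilde G_p(R):=G_p(R)\,\pi_R\kappa,$$
and the mean of the left side over $R$ is $\bar Y[s]$. The functions $\widetilde G_p$ take values in the Hilbert space $L^2(\mathcal S^2)$. Since $\pi_R$ is unitary and $\rho\|\nabla\kappa\|\le\|\kappa\|$, they satisfy (9) with an extra factor $\|\kappa\|$. Tensoring with a Hilbert space does not change operator norms, so the same argument proves (7). ∎

### Proof of Theorem 4

Take the network $\phi_g[s]=s(gn)$. Let $s$ be a real spherical harmonic of degree $\ell\ge1$ with $\|s\|=1$. Schur orthogonality and the addition theorem give
$$\operatorname{Var}_RT[\pi_Rs]=v_\ell:=\frac1{M^2}\sum_{g,g'\in X}P_\ell(gn\cdot g'n),$$
where $P_\ell$ is the Legendre polynomial. Hence $v_\ell\le\mathcal E_L(X)^2\big(1+\rho^2\ell(\ell+1)\big)$.

Let $\psi(x)=\sum_\ell(2\ell+1)\psi_\ell P_\ell(x\cdot n)$ be a smooth zonal bump of mean one and radius $\varepsilon\rho$, with $\|\psi\|_\rho^2\le C\rho^{-2}$. Choose $\varepsilon$, depending only on $c_0$, so that $u=M^{-1}\sum_g\pi_g\psi$ is supported on a set of measure at most $1/2$. Since $u$ has mean one, the Cauchy–Schwarz inequality gives $\|u\|^2\ge2$. Therefore
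$$1\le\|u-1\|^2=\sum_{\ell\ge1}(2\ell+1)\psi_\ell^2v_\ell\le\mathcal E_L(X)^2\,\|\psi\|_\rho^2\le C\rho^{-2}\,\mathcal E_L(X)^2.$$
This proves $\mathcal E_L(X)\ge c\rho$. ∎
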